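# Sharp Weyl-Type Eigenvalue Bounds for Inexact Jacobian Constraint Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study symmetric saddle point matrices preconditioned by a constraint preconditioner with a positive definite approximate Hessian and a full-rank approximate Jacobian. Fix an interval containing the spectrum of the preconditioned Hessian. We prove that the non-unit eigenvalues outside this interval form conjugate pairs, and that they jointly satisfy product inequalities in terms of the singular values of the scaled Jacobian error. For every prescribed position of these eigenvalues, some real problem attains all the inequalities at once. The first inequality gives the exact region of possible eigenvalues. In particular, with Hessian error $e_Q$ and Jacobian error $e_J$, the known bound $|\lambda-1|\le e_Q+\frac{1+\sqrt5}{2}e_J$ for non-real eigenvalues improves to the attained bound $|\lambda-1|\le\sqrt{e_J^2+2e_Qe_J}$. The other inequalities limit, independently of the dimension, how many such eigenvalues can be far from one. We also find the exact region when the approximate Hessian is diagonal and only whole columns of the Jacobian are dropped.

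**Keywords:** interior-point methods, constraint preconditioners, approximate Jacobian, eigenvalue bounds, majorization.

## 1 Introduction

Interior point methods for equality constrained minimization lead to linear systems with a saddle point matrix $H$. This paper deals with the spectrum of $\tilde P^{-1}H$, where

$$
H=\begin{bmatrix}Q&A^T\\ A&0\end{bmatrix},\qquad
\tilde P=\begin{bmatrix}D&\tilde A^T\\ \tilde A&0\end{bmatrix}. \tag{1}
$$

Throughout, the Hessian $Q\in\mathbb R^{n\times n}$ is symmetric, its approximation $D$ is symmetric positive definite, and the approximation $\tilde A$ of the Jacobian $A\in\mathbb R^{m\times n}$ has full row rank. Typically $D=\operatorname{diag}(Q)$.

For $\tilde A=A$, Keller, Gould and Wathen [10] showed that $2m$ eigenvalues equal one and that the others lie between the extreme eigenvalues of $D^{-1}Q$. To make the factorization cheaper, Bergamaschi, Gondzio, Venturin and Zilli [4, 5] replaced $A$ by a sparser matrix $\tilde A$. Non-real eigenvalues may then appear. With $E=A-\tilde A$, the two errors are measured by

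$$
e_Q=\|D^{-1/2}QD^{-1/2}-I\|,\qquad
e_J=\frac{\|ED^{-1/2}\|}{\sigma_{\min}(\tilde AD^{-1/2})}.
$$

The work closest to ours is that of Bergamaschi, Venturin and Zilli [6]. They prove that a real eigenvalue either lies between the extreme eigenvalues of $D^{-1}Q$ or is within $e_J$ of one, and that a non-real eigenvalue satisfies

$$
|\Re\lambda-1|\le e_Q+e_J,\qquad |\Im\lambda|\le e_Q+e_J,\qquad
|\lambda-1|\le e_Q+\tfrac{1+\sqrt5}{2}\,e_J. \tag{2}
$$

These are the best bounds in terms of $e_Q$ and $e_J$ that we know of.

The analyses of inexact constraint preconditioners in [1, 2, 3, 12] concern a different approximation, which keeps $A$ and replaces the Schur complement. In that setting Sesana and Simoncini [12] estimate the perturbed spectrum through the Jordan structure of the unit eigenvalue, which is also the source of the square root in (3) below. General enclosures for matrices that are symmetric in an indefinite inner product, such as those of Giribet et al. [7], do apply to (1). They locate one eigenvalue at a time, and they involve a coupling block that mixes the two errors and does not vanish with $E$.

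The bounds (2) have two limitations. They do not tend to zero with $e_J$, although the spectrum is real for $e_J=0$. They also depend only on the norm of the error, so they cannot exploit an error that is large in just a few directions.

Our main result, Theorem 1, removes both limitations. For an explicit function $h$, it bounds $h(\lambda_1)\cdots h(\lambda_k)$, for any $k$ conjugate pairs of outlying eigenvalues, by the product of the $k$ largest singular values of the scaled Jacobian error. This has the form of Weyl's inequalities between the eigenvalues and singular values of a matrix [13]. The function $h$ cannot be increased at any outlying point. Already the case $k=1$ implies that every non-real eigenvalue satisfies

$$
|\lambda-1|\le\sqrt{e_J^2+2e_Qe_J}=\sqrt{(e_Q+e_J)^2-e_Q^2}, \tag{3}
$$

which implies all three bounds in (2).

Section 2 proves the product inequalities and derives explicit bounds from them. Section 3 shows that they are attained and gives the exact eigenvalue region. Section 4 treats the dropping of whole columns, and Section 5 concludes.

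## 2 Spectral Analysis

Let $p=\operatorname{rank}E$, let $LL^T=\tilde AD^{-1}\tilde A^T$ be the Cholesky factorization, and put

$$
K=D^{-1/2}QD^{-1/2},\qquad Z=D^{-1/2}\tilde A^TL^{-T},\qquad G=D^{-1/2}E^TL^{-T}.
$$

Then $Z^TZ=I$. We measure the Jacobian error by the singular values $\varepsilon_1\ge\dots\ge\varepsilon_m$ of $G$. Exactly $p$ of them are positive. Since $\|L^{-1}\|=1/\sigma_{\min}(\tilde AD^{-1/2})$, we have $\varepsilon_1\le e_J$.

Let $[a,b]$ be an interval containing the eigenvalues of $K$, which are those of $D^{-1}Q$. One may always take $[1-e_Q,1+e_Q]$. Set $\mu=(a+b)/2$ and $r=(b-a)/2$, and write $\tau=\lambda-1=\tau_R+i\tau_I$.

Every $\lambda\in\mathbb C\setminus[a,b]$ lies on an ellipse with foci $a$ and $b$:

$$
\lambda=\mu+\alpha\cos\theta+i\beta\sin\theta,\qquad
\alpha=\frac{|\lambda-a|+|\lambda-b|}{2},\qquad \beta=\sqrt{\alpha^2-r^2}>0. \tag{4}
$$

We define

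$$
s(\lambda)=r|\sin\theta|=\frac{r|\tau_I|}{\beta},\qquad
h(\lambda)=\sqrt{|\lambda-1|^2+s(\lambda)^2}-s(\lambda).
$$

Both functions are invariant under conjugation, and

$$
0\le s\le r,\qquad |\tau|^2=h\,(h+2s). \tag{5}
$$

In particular $h\le|\tau|$, with equality for real $\lambda$, and $h>0$ unless $\lambda=1$.

An eigenvalue of $\tilde P^{-1}H$ outside $[a,b]\cup\{1\}$ will be called an *outlier*. Every non-real eigenvalue is an outlier. All multiplicities are algebraic.

**Theorem 1.** Let $Q$ be symmetric, $D$ symmetric positive definite and $\tilde A$ of full row rank, and let the eigenvalues of $D^{-1}Q$ lie in $[a,b]$. Then:

1. at least $2(m-p)$ eigenvalues of $\tilde P^{-1}H$ equal one;

2. the outliers form $q\le p$ pairs $\lambda_j,\bar\lambda_j$, $j=1,\dots,q$, so that a real outlier has even multiplicity;

3. for every ordering of these pairs,

$$
\prod_{j=1}^k h(\lambda_j)\ \le\ \prod_{j=1}^k\varepsilon_j,\qquad k=1,\dots,q. \tag{6}
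$$

**Proof.** The congruence with $\operatorname{diag}(D^{-1/2},L^{-T})$ transforms $H-(1+t)\tilde P$ into

$$
M(t)=\begin{bmatrix}E_Q-tI&G-tZ\\ G^*-tZ^*&0\end{bmatrix},\qquad E_Q=K-I. \tag{7}
$$

So the eigenvalues are the numbers $1+\tau$, where $\tau$ runs through the roots of $\chi(t)=\det M(t)$.

After an orthogonal change of basis in $\mathbb R^m$, the last $m-p$ columns of $G$ vanish. The last $m-p$ columns and the last $m-p$ rows of $M(t)$ are then multiples of $t$, and they meet in a zero block. Hence $t^{2(m-p)}$ divides $\chi$. This proves part 1.

For parts 2 and 3 we remove the outliers one pair at a time, which requires complex matrices. Call $(K,Z,G)$ an *admissible triple of size* $(n,m)$ if $K\in\mathbb C^{n\times n}$ is Hermitian with eigenvalues in $[a,b]$, the matrices $Z,G$ lie in $\mathbb C^{n\times m}$, and $Z^*Z=I$. We allow $m=0$, and an empty determinant equals one. Formula (7) defines $M$ and $\chi$ for every such triple. The coefficient of $t$ in $M(t)$ is nonsingular, so $\chi$ has degree $n+m$.

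Let $\pi_k(X)$ be the product of the $k$ largest singular values of $X$, with $\pi_0=1$. We use two standard facts [9, Section 3.3]:

- $\pi_k(XY)\le\pi_k(X)\pi_k(Y)$;
- $|\det(U^*XV)|\le\pi_k(X)$ whenever $U$ and $V$ each have $k$ orthonormal columns.

*Claim.* Let $(K,Z,G)$ be admissible of size $(n,m)$, and let $\chi(\tau)=0$ with $\lambda=1+\tau\notin[a,b]\cup\{1\}$. Then $m\ge1$, and there is an admissible triple $(\hat K,\hat Z,\hat G)$ of size $(n-1,m-1)$, with polynomial $\hat\chi$, such that

$$
\chi(t)=-(t-\tau)(t-\bar\tau)\,\hat\chi(t),\qquad
h(\lambda)\,\pi_{k-1}(\hat G)\le\pi_k(G)\quad(1\le k\le m). \tag{8}
$$

To prove the claim, take a nonzero null vector $(u,y)$ of $M(\tau)$. Taking the conjugate transpose of the second block equation, we have

$$
(E_Q-\tau I)u+(G-\tau Z)y=0,\qquad u^*G=\bar\tau\,u^*Z. \tag{9}
$$

If $y=0$, then $\lambda$ is an eigenvalue of $K$, which is excluded. So $y\ne0$ and $m\ge1$.

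We first construct an admissible triple $(K,Z_1,G_1)$ with the same polynomial $\chi$ and with

$$
G_1y=\tau Z_1y,\qquad \pi_k(G_1)\le\frac{|\tau|}{h(\lambda)}\,\pi_k(G)\quad(1\le k\le m). \tag{10}
$$

There are two cases.

**1.** $\boxed{u=0}$ Take $Z_1=Z$ and $G_1=G$. Then (10) follows from (9) and $h\le|\tau|$.

**2.** $\boxed{u\ne0}$ Scale $(u,y)$ so that $\|u\|=1$, and put

$$
\kappa=u^*Ku\in[a,b],\qquad \rho=\|Ku-\kappa u\|,\qquad c=u^*Zy.
$$

Multiplying the first equation of (9) by $u^*$ and using the second gives

$$
\kappa-\lambda=(\tau-\bar\tau)c=2i\tau_Ic. \tag{11}
$$

Since $\lambda\ne\kappa$, both $\tau_I$ and $c$ are nonzero. The imaginary part of (11) gives $\Re c=-1/2$. Substituting this in $\kappa-1=\tau(1+c)-\bar\tau c$, we obtain

$$
1+c+\bar c=0,\qquad (\kappa-1)+\bar\tau c+\tau\bar c=0. \tag{12}
$$

*(a) A congruence that preserves the block structure.* Let $w^*=u^*Z/c$. Then $w^*y=1$, $u^*Z=cw^*$ and $u^*G=\bar\tau cw^*$. Define

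$$
Z_1=Z+uw^*,\qquad G_1=G+E_Quw^*,\qquad S=\begin{bmatrix}I&uw^*\\0&I\end{bmatrix}.
$$

By (12), $Z_1^*Z_1=I+(1+c+\bar c)ww^*=I$.

The matrix $S^*M(t)S$ has the same $(1,1)$ block as $M(t)$. Its off-diagonal blocks are $G_1-tZ_1$ and $G_1^*-tZ_1^*$. Its $(2,2)$ block is

$$
\big[(\kappa-1-t)+(\bar\tau-t)c+(\tau-t)\bar c\,\big]\,ww^*,
$$

which vanishes for all $t$ by (12). Since $\det S=1$, the triple $(K,Z_1,G_1)$ is admissible and has polynomial $\chi$. Moreover, by (9),

$$
(G_1-\tau Z_1)y=(G-\tau Z)y+(E_Q-\tau I)u=0.
$$

*(b) Its effect on the singular values.* We have

$$
G_1=\Gamma G,\qquad \Gamma=I+\frac{E_Quu^*}{\bar\tau c}.
$$

Suppose that $\rho>0$, and write $E_Qu=(\kappa-1)u+\rho e$, where $e$ is a unit vector orthogonal to $u$. By (12), $\Gamma$ is the orthogonal direct sum of the identity on $\{u,e\}^\perp$ and the matrix

$$
\begin{bmatrix}-\tau\bar c/(\bar\tau c)&0\\ \rho/(\bar\tau c)&1\end{bmatrix}
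$$

in the basis $u,e$. This matrix has a determinant of modulus one and squared Frobenius norm $2+\rho^2/|\tau c|^2$. Its singular values are therefore $\gamma\ge1$ and $1/\gamma$, where

$$
\gamma-\gamma^{-1}=\frac{\rho}{|\tau||c|}. \tag{13}
$$

If $\rho=0$, then $\Gamma$ is unitary and (13) holds with $\gamma=1$. In both situations at most one singular value of $\Gamma$ exceeds one. Hence $\pi_k(G_1)\le\gamma\,\pi_k(G)$ for every $k\le m$.

It remains to bound $\gamma$. We have $\rho^2+(\kappa-\mu)^2=\|(K-\mu I)u\|^2\le r^2$. Expanding with (4) and $\alpha^2=\beta^2+r^2$ gives the identity

$$
r^2|\lambda-\kappa|^2-\beta^2\big(r^2-(\kappa-\mu)^2\big)=\big(r^2\cos\theta-\alpha(\kappa-\mu)\big)^2 .
$$

The right-hand side is nonnegative, so $\beta\rho\le r|\lambda-\kappa|$. By (11) this means

$$
\rho\le 2\,s(\lambda)\,|c|. \tag{14}
$$

From (13), (14) and (5),

$$
\gamma-\frac1\gamma\le\frac{2s}{|\tau|}=\frac{|\tau|}{h}-\frac{h}{|\tau|}.
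$$

The function $x-1/x$ is increasing for $x>0$, so $\gamma\le|\tau|/h$. This proves (10) in the second case.

*Removal of the pair.* In either case, rescale $y$ in (10) to unit length. Then $v=Z_1y$ is a unit vector. Complete $y$ and $v$ to unitary matrices $[y,Y]$ and $[v,V]$, and put

$$
\hat K=V^*KV,\qquad \hat Z=V^*Z_1Y,\qquad \hat G=V^*G_1Y.
$$

Since $v^*Z_1Y=y^*Y=0$ and $G_1y=\tau v$, there is a vector $g$ such that

$$
[v,V]^*Z_1[y,Y]=\begin{bmatrix}1&0\\0&\hat Z\end{bmatrix},\qquad
[v,V]^*G_1[y,Y]=\begin{bmatrix}\tau&g^*\\0&\hat G\end{bmatrix}. \tag{15}
$$

Thus $\hat Z^*\hat Z=I$. The eigenvalues of the compression $\hat K$ lie in $[a,b]$, so the new triple is admissible.

Write the pencil of $(K,Z_1,G_1)$ in these bases. The column belonging to $y$ has the single nonzero entry $\tau-t$, in the row belonging to $v$. The row belonging to $y$ has the single nonzero entry $\bar\tau-t$, in the column belonging to $v$. Expanding the determinant along this column and this row gives the first relation in (8).

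Next, compress the second matrix in (15) on each side to the first coordinate and the $k-1$ leading singular vectors of $\hat G$. The result is a triangular matrix of order $k$ whose determinant has modulus $|\tau|\pi_{k-1}(\hat G)$. Hence $|\tau|\pi_{k-1}(\hat G)\le\pi_k(G_1)$. Together with (10), this gives the second relation in (8). The claim is proved.

*Induction.* Each application of the claim removes exactly the two roots $\tau,\bar\tau$ and lowers $m$ by one. So the outliers form $q\le m$ conjugate pairs, which can be removed in any order. Let $G^{(j)}$ be the third matrix of the triple after the first $j$ pairs have been removed. For $k\le q$, relation (8) gives

$$
\pi_k(G)\ge h(\lambda_1)\,\pi_{k-1}(G^{(1)})\ge h(\lambda_1)h(\lambda_2)\,\pi_{k-2}(G^{(2)})\ge\dots\ge\prod_{j=1}^kh(\lambda_j).
$$

This is (6). For $k=q$ it shows that $\pi_q(G)>0$, so $q\le p$. ∎

The scaling by $D^{-1/2}$ and $L^{-1}$ and the distinction between $u=0$ and $u\neq0$ are taken from [6], whose proof builds on Benzi and Simoncini [2]. Part 1 corresponds to the two families of unit eigenvalues listed in [6] and is included for completeness. The new ingredient is the congruence in case 2. It makes the first block of an eigenvector vanish, and it increases each product $\pi_k(G)$ by at most the same factor $\gamma$.

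For linear and separable quadratic programs one has $D=Q$. Then we may take $a=b=1$, so that $h(\lambda)=|\lambda-1|$.

**Corollary 1.** If $D=Q$ in Theorem 1, then the non-unit eigenvalues form $q\le p$ conjugate pairs, and $\prod_{j\le k}|\lambda_j-1|\le\prod_{j\le k}\varepsilon_j$ for $k\le q$.

This special case is essentially classical. The problem reduces to the quadratic pencil $(G-tZ)^T(G-tZ)$, to which one can apply the factorization theory of Krein and Langer [11] and then Weyl's inequalities; see also [8, Chapter V]. That reduction is not available for general $K$.

### 2.1 Bounds on complex eigenvalues

We now turn (6) into bounds on the distance of the outliers from one.

**Theorem 2.** Under the assumptions of Theorem 1, the following hold.

1. For every ordering of the pairs and every $k\le q$,

$$
\prod_{j=1}^k|\lambda_j-1|^2\le\prod_{j=1}^k\varepsilon_j(\varepsilon_j+2r),\qquad
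\sum_{j=1}^k|\lambda_j-1|^2\le\sum_{j=1}^k\varepsilon_j(\varepsilon_j+2r). \tag{16}
$$

2. For $\delta>0$, the number $N(\delta)$ of pairs of outliers with $|\lambda_j-1|\ge\delta$ satisfies

$$
N(\delta)\le\frac{\|G\|_F^2}{\big(\sqrt{\delta^2+r^2}-r\big)^2}. \tag{17}
$$

3. Every non-real eigenvalue satisfies

$$
|\lambda-1|\le\sqrt{e_J^2+2e_Qe_J},\qquad |\Re\lambda-1|\le e_J+\tfrac12e_Q. \tag{18}
$$

**Proof.** We use Weyl's lemma ([13], [9, Section 3.3]). It states that if $x_1\ge\dots\ge x_q$ and $y_1\ge\dots\ge y_q$ satisfy $\sum_{j\le k}x_j\le\sum_{j\le k}y_j$ for all $k$, then $\sum_{j\le k}f(x_j)\le\sum_{j\le k}f(y_j)$ for all $k$ and every increasing convex function $f$.

Order the pairs by decreasing $h$. By (6) and the lemma,

$$
\sum_{j\le k}f(\log h(\lambda_j))\le\sum_{j\le k}f(\log\varepsilon_j).
$$

Any other ordering can only decrease the left-hand side.

By (5), $|\lambda_j-1|^2\le h(\lambda_j)\big(h(\lambda_j)+2r\big)$. The choices $f(x)=x+\log(e^x+2r)$ and $f(x)=e^{2x}+2re^x$ therefore give (16).

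The same inequality shows that $|\lambda_j-1|\ge\delta$ implies $h(\lambda_j)\ge\sqrt{\delta^2+r^2}-r$. The choice $f(x)=e^{2x}$ gives $\sum_jh(\lambda_j)^2\le\|G\|_F^2$, and (17) follows.

For part 3 take $\mu=1$ and $r=e_Q$. The first bound is (16) with $k=1$, combined with $\varepsilon_1\le e_J$. For the second, (4) gives $|\tau|^2+s^2=\alpha^2$. Hence $\alpha=h+s\le e_J+e_Q|\sin\theta|$, and $|\tau_R|=\alpha|\cos\theta|\le e_J+e_Q/2$. ∎

Table 1 compares these results with those of [6]. For example, if $e_Q=0.5$ and $e_J=0.01$, the radius of the disc containing the non-real eigenvalues drops from about $0.52$ to about $0.10$.

| quantity | bound in [6] | this paper |
|---|---|---|
| $\lvert\lambda-1\rvert$, real outlier | $e_J$ | $\varepsilon_1\le e_J$ |
| $\lvert\lambda-1\rvert$, non-real $\lambda$ | $e_Q+\frac{1+\sqrt5}{2}e_J$ | $R$ |
| $\lvert\Im\lambda\rvert$ | $e_Q+e_J$ | $R$ |
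| $\lvert\Re\lambda-1\rvert$, non-real $\lambda$ | $e_Q+e_J$ | $\min\{R,\ e_J+e_Q/2\}$ |
| several outliers jointly | none | (6), (16), (17) |

Table 1: Bounds on the outliers of $\tilde P^{-1}H$, with $R=\sqrt{e_J^2+2e_Qe_J}$.

## 3 Sharpness results

The next theorem shows that (6) is attained wherever the outliers are placed.

**Theorem 3.** Let $a\le b$, and let $\lambda_1,\dots,\lambda_q\in\mathbb C\setminus([a,b]\cup\{1\})$ be numbered so that $h(\lambda_1)\ge\dots\ge h(\lambda_q)$. There is a real problem (1) with $m=q$, $n=2q$, $D=I$ and $\tilde A\tilde A^T=I$ such that:

1. the eigenvalues of $Q$ lie in $[a,b]$;

2. the outliers are exactly the pairs $\lambda_j,\bar\lambda_j$;

3. $\varepsilon_j=h(\lambda_j)$ for all $j$, and $e_J=\varepsilon_1$.

In particular, equality holds in (6) for every $k$.

**Proof.** By taking direct sums, it suffices to treat a single point $\lambda=1+\tau$, and we may assume $\tau_I\ge0$. For complex parameters $\zeta=\xi+i\eta$ and $d=d_1+id_2$ with $|d|\le r$, put

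$$
\tilde A=[\,1\ \ 0\,],\qquad A=[\,1+\xi\ \ \ \eta\,],\qquad
Q=\begin{bmatrix}\mu+d_1&d_2\\ d_2&\mu-d_1\end{bmatrix},\qquad D=I. \tag{19}
$$

The eigenvalues $\mu\pm|d|$ of $Q$ lie in $[a,b]$, and $e_J=\varepsilon_1=|\zeta|$. Expanding the determinant of (7) gives

$$
\chi(\tau)=-x^T(Q-\lambda I)x,\qquad x=(\eta,\ \tau-\xi)^T.
$$

By Theorem 1 there is at most one pair of outliers. So we only need to choose $\zeta$ and $d$ with $|\zeta|=h(\lambda)$ and $\chi(\tau)=0$.

**1.** $\boxed{\lambda\text{ real}}$ Take $\zeta=\tau$ and $d=0$. Then $x=0$ and $|\zeta|=h(\lambda)$.

**2.** $\boxed{\lambda\text{ non-real}}$ Put $s=s(\lambda)$ and $\nu=\sqrt{\tau_I^2+s^2}$. We show that a suitable $d$ exists for every $\zeta$ in the disc

$$
(\xi-\tau_R)^2+(\eta-\nu)^2\le s^2. \tag{20}
$$

This suffices. The centre of the disc has modulus $\sqrt{|\tau|^2+s^2}$, so its point nearest to the origin has modulus $h(\lambda)$.

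Let $\zeta$ satisfy (20). Then $\eta\ge\nu-s>0$, and (20) says that $T=(\xi-\tau_R)^2+\eta^2+\tau_I^2$ is at most $2\eta\nu$. Since $|\tau-\zeta|^2=T-2\eta\tau_I$ and $|\tau-\bar\zeta|^2=T+2\eta\tau_I$, we get

$$
|\tau-\zeta|\,|\tau-\bar\zeta|=\sqrt{T^2-4\eta^2\tau_I^2}\le2\eta s. \tag{21}
$$

Put $x_+=x_1+ix_2=i(\tau-\zeta)$ and $x_-=x_1-ix_2=-i(\tau-\bar\zeta)$. Then

$$
x^T(Q-\lambda I)x=(\mu-\lambda)x_+x_-+\tfrac12\big(\bar d\,x_+^2+d\,x_-^2\big).
$$

If $\zeta=\tau$, this vanishes for $d=0$. Otherwise $s>0$ by (21), and $x_+/x_-=\omega e^{i\phi}$ with $0<\omega<1$. Writing $d=e^{i\phi}d'$, the equation $\chi(\tau)=0$ becomes

$$
\lambda-\mu=\frac{\omega^{-1}+\omega}{2}\,\Re d'+i\,\frac{\omega^{-1}-\omega}{2}\,\Im d'.
$$

As $d'$ runs through $|d'|\le r$, the right-hand side fills the closed elliptical region with foci $\pm r$ and minor semiaxis

$$
\frac r2(\omega^{-1}-\omega)=\frac{2r\eta\tau_I}{|\tau-\zeta||\tau-\bar\zeta|}\ge\frac{r\tau_I}{s}=\beta,
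$$

where we used (21). By (4), this region contains $\lambda-\mu$. ∎

**Corollary 2.** Fix $a\le b$ and $\varepsilon\ge0$. Consider all problems (1), of all sizes, in which the eigenvalues of $D^{-1}Q$ lie in $[a,b]$ and $e_J\le\varepsilon$. The union of the spectra of $\tilde P^{-1}H$ over these problems is exactly

$$
[a,b]\ \cup\ \big\{\lambda\in\mathbb C\setminus[a,b]:\ |\lambda-1|^2\le\varepsilon^2+2\varepsilon\,s(\lambda)\big\}. \tag{22}
$$

The same is true with $\varepsilon_1\le\varepsilon$ in place of $e_J\le\varepsilon$.

**Proof.** By (5), the inequality in (22) is equivalent to $h(\lambda)\le\varepsilon$. The set (22) contains $[a,b]\cup\{1\}$, and it contains every outlier by (6) with $k=1$.

Conversely, Theorem 3 realizes each point of (22) outside $[a,b]\cup\{1\}$. For $\lambda\in[a,b]$, the problem $A=\tilde A=[\,1\ \ 0\,]$, $D=I$, $Q=\lambda I$ has eigenvalues $1,1,\lambda$. ∎

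### 3.1 Results with diagonal $D$ and dropped entries

In [4, 6] one has $D=\operatorname{diag}(Q)$, and $\tilde A$ is obtained by setting entries of $A$ to zero. For the interval $[1-e_Q,1+e_Q]$, these restrictions do not affect sharpness.

Consider first

$$
Q=\begin{bmatrix}1&e_Q\\ e_Q&1\end{bmatrix},\qquad D=I,\qquad A=[\,1\ \ {-\varepsilon}\,],\qquad\tilde A=[\,1\ \ 0\,],\qquad \varepsilon>0.
$$

Here $e_J=\varepsilon$ and $\chi(t)=t\,(t^2+\varepsilon^2+2e_Q\varepsilon)$. The eigenvalues are $1$ and $1\pm i\sqrt{e_J^2+2e_Qe_J}$. So (3) is attained, both as a bound on $|\lambda-1|$ and as a bound on $|\Im\lambda|$.

Direct sums of these problems, with a common $e_Q$ and arbitrary $\varepsilon_1\ge\dots\ge\varepsilon_q>0$, give equality in both parts of (16) for every $k$. Taking all $\varepsilon_j$ equal to $\sqrt{\delta^2+e_Q^2}-e_Q$ gives equality in (17).

More generally, take any problem from Theorem 3 with $\mu=1$, and make the replacements

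$$
E_Q\to E_Q\otimes X,\qquad E\to E\otimes X,\qquad \tilde A\to\tilde A\otimes I_2,\qquad
X=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

The new Hessian $I+E_Q\otimes X$ has unit diagonal. The new $E$ and $\tilde A$ have disjoint nonzero patterns, so $\tilde A$ arises from $A=\tilde A+E$ by dropping entries.

Diagonalizing $X$ splits the new problem into the old one and a copy in which $E_Q$ and $E$ change sign. The eigenvalues of the copy are the numbers $2-\lambda$. Since $h(2-\lambda)=h(\lambda)$ when $\mu=1$, each value $h(\lambda_j)$ and each $\varepsilon_j$ now occurs twice. Equality in (6) therefore persists for every $k$.

## 4 Selective dropping of columns

The dynamic strategy of [6] removes columns of $A$ that correspond to large diagonal entries of $D$. Suppose that $D$ is diagonal and that $\tilde A$ is obtained only by setting the columns $A_j$, $j\in\mathcal N$, to zero. Then

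$$
\tilde AD^{-1}E^T=0,\qquad \|G\|_F^2=\sum_{j\in\mathcal N}\frac{\|L^{-1}A_j\|^2}{D_{jj}}.
$$

The second identity expresses the numerator of (17) as a sum over the dropped columns. The first leads to a smaller eigenvalue region, which can again be found exactly.

**Theorem 4.** In addition to the assumptions of Theorem 1, let $\tilde AD^{-1}E^T=0$ and $\varepsilon_1\le\varepsilon$. Then every outlier $\lambda=1+\tau$ is non-real and satisfies, with $s=s(\lambda)$,

$$
|\tau_R|\le s,\qquad \sqrt{\tau_I^2+s^2}-\sqrt{s^2-\tau_R^2}\le\varepsilon. \tag{23}
$$

Conversely, every non-real $\lambda$ satisfying (23) is an eigenvalue of such a problem with $n=2$, $m=1$, $D=I$ and one dropped column.

**Proof.** The assumption means that $Z^TG=0$. Let $(u,y)$ be as in (9). If $u=0$, then $Gy=\tau Zy$, and multiplying by $Z^T$ gives $\tau=0$, which is excluded. So we are in case 2 of the proof of Theorem 1. In particular $\tau_I\ne0$, and we may use the notation of that case, with $\|u\|=1$ and $c\ne0$.

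The vectors $Zy$ and $Gy$ are orthogonal, and $u^*Zy=c$, $u^*Gy=\bar\tau c\neq0$. Hence $\eta=\|Gy\|/\|y\|$ lies in $(0,\varepsilon]$. Bessel's inequality for $u$ and these two vectors gives

$$
|c|^2(\eta^2+|\tau|^2)\le\eta^2\|y\|^2.
$$

Put $\nu=\sqrt{\tau_I^2+s^2}$. Taking norms in the first equation of (9), and using (11) and (14), we get

$$
(\eta^2+|\tau|^2)\|y\|^2=\|(K-\lambda I)u\|^2=|\kappa-\lambda|^2+\rho^2\le4|c|^2\nu^2.
$$

Multiplying the two inequalities gives $\eta^2+|\tau|^2\le2\eta\nu$, that is,

$$
\tau_R^2+(\eta-\nu)^2\le s^2.
$$

Therefore $|\tau_R|\le s$ and $\varepsilon\ge\eta\ge\nu-\sqrt{s^2-\tau_R^2}$, which is (23).

For the converse we may assume $\tau_I>0$. The point $\zeta=i\eta$ with $\eta=\nu-\sqrt{s^2-\tau_R^2}\le\varepsilon$ lies in the disc (20). The proof of Theorem 3 then provides a problem (19) with $A=[\,1\ \ \eta\,]$ and $\tilde A=[\,1\ \ 0\,]$ that has the eigenvalue $\lambda$. ∎

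In particular, as long as $\tilde A$ keeps full row rank, the outliers satisfy $|\Re\lambda-1|\le(b-a)/2$, however large the dropped columns are. The coarser strip $|\Re\lambda-1|\le e_Q$ can also be read off from equation (17) of [6].

## 5 Conclusions

For a constraint preconditioner with positive definite $D$ and full-rank $\tilde A$, the singular values of the scaled Jacobian error control all outliers jointly, through the product inequalities (6). These inequalities are attained for every configuration of outliers. They give the exact eigenvalue region, and they show that for fixed $e_Q$ the non-real eigenvalues lie within $O(\sqrt{e_J})$ of one as $e_J\to0$. They also bound the number of distant outliers by a Frobenius norm.

Two questions are not settled here. We have not determined which lists of outliers and singular values satisfying (6) with strict inequalities can occur together. Also, since $\tilde P^{-1}H$ is in general not normal, eigenvalue bounds alone do not give iteration counts for Krylov subspace methods.
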